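# Optimal Online Generation from Coin Flips, and the Memory It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the exact generation of a stream of discrete random variables from unbiased random bits, where each distribution may depend on the earlier outcomes. We extend Lumbroso's Fast Dice Roller so that it carries a single number from one call to the next. With exact arithmetic, it meets the Knuth–Yao optimum for the whole stream after every call. For $t$ fair dice or rational coins with word-sized parameters, this takes $O(t\log^2t)$ expected word operations. If the number is instead stored with $P\ge2$ significant bits, the outputs remain exact, and $t$ draws cost on average at most $2+t(2P+5)2^{-P}$ bits beyond their entropy.

We then characterize the least waste per draw of a sampler that has $S$ states between calls, with memory inside a call not counted. The characterization holds for every fixed finite distribution, up to logarithmic factors in the waste and in the number of states. For almost every distribution on $k\ge2$ outcomes, the least waste is $S^{-(k+3)/(k+1)+o(1)}$.

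---

A simulation draws a long stream of random variables, and what it asks for next usually depends on what it has just received. A generator that is optimal for each draw separately may still lose nearly two bits every time. To avoid this loss it must carry information between draws. It is then natural to ask what it should carry, how much, and at what cost in time.

**The random-bit model.** The only source of randomness is a function `flip()` returning independent unbiased bits. An algorithm is then a binary tree with outcomes at its leaves, called a DDG-tree. Knuth and Yao [10] proved that such a tree minimizes the expected number of flips exactly when each outcome has one leaf at each depth where its probability has a binary digit 1, and no other leaves. (Dyadic numbers are given their finite expansion.) The minimum exceeds the entropy by at most 2.

Lumbroso's Fast Dice Roller (FDR) [11] realizes this tree for one fair die with two integer registers. To spread the toll, he rolls dice in batches, and he draws a permutation of $n$ elements with one die of $n!$ faces. As he points out, both methods soon overflow a machine word.

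**Streams of variables.** Knuth and Yao observed that an optimal tree can be refined one variable at a time. The implementation of this idea analyzed by Draper and Saad [5] takes cubic time in the number $t$ of draws. The interval algorithm of Han and Hoshi [8] loses fewer than three bits in total, but takes quadratic time and linear memory [5]. Its fixed-precision version, due to Uyematsu and Li [14], is no longer exact.

The fast exact methods keep a leftover uniform integer between calls [2, 4, 5]. For denominators up to $d$, the method of [5] loses $\varepsilon t+O(\log(d/\varepsilon))$ bits. Its guarantee on the total loss is therefore at best logarithmic in $t$.

Draper and Saad [6] recently proved that a waste of $\varepsilon$ per draw requires $\Omega(\log(1/\varepsilon))$ bits of memory between calls, by studying the loss along cycles of the state graph. For general-purpose samplers, their upper and lower bounds differ by a factor of two, which is a square in the number of states. To our knowledge, no matching bounds were known for a fixed distribution.

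**Our contribution.** Section 1 gives Knuth and Yao's refinement a closed form whose only memory is one number. The main observation is that this number can be rounded down without biasing the output. For word-sized fair dice, this gives bounded total loss over $t$ rolls, with constant expected time per roll and $O(\log t)$ bits kept between rolls. It also closes the factor of two left in [6].

Section 2 shows that rounding one number is essentially the only way to save memory. Every finite-state sampler pays at least the rounding error of a certain walk on a grid. Conversely, every grid yields a sampler that pays this error up to logarithmic factors. We evaluate the best error exactly for every fair die, and find its exponent for almost every loaded die.

Section 3 attains the exact optimum in nearly linear time for word-sized dice and coins, and applies this to permutations.

We write $\lg$ for $\log_2$, $H$ for entropy in bits, and $T_t$ for the number of flips used by the first $t$ calls. A *request* is a finite probability vector with positive entries, chosen as a function of the earlier outcomes. Running times refer to a word RAM with multiplication and division, with words of $w\ge\lg t$ bits, which can read up to $w$ flips at once.

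## 1. The Online Dice Roller algorithm

The algorithm has one persistent real variable $q$, initially equal to 1.

**Theorem 1.** *Each call of the function below terminates with probability 1, and its outcome has the requested distribution given the earlier outcomes. For every $t$, the first $t$ calls form an optimal DDG-tree for the joint distribution of their outcomes.*

```
function Draw(p_1, ..., p_k)
    c ← 2·( ⌊q/2⌋ − Σ_x ⌊q·p_x/2⌋ )
    loop
        for x = 1 to k
            if ⌊q·p_x⌋ is odd then
                if c = 0 then q ← q·p_x; return x
                c ← c − 1
        q ← 2q;  c ← 2c + flip()
```

*Proof.* For $\pi>0$ and $j\in\mathbb Z$, let $d_j(\pi)=\lfloor2^j\pi\rfloor\bmod2$, so that $\pi=\sum_jd_j(\pi)2^{-j}$. Say that $q$ is *balanced with base $\pi$* if
$$\Pr[q=2^j\pi]=\frac{d_j(\pi)}{2^j\pi}\qquad(j\in\mathbb Z).$$
This law depends only on $\lg\pi$ modulo 1. The initial value of $q$ is balanced with base 1. We prove the following invariant.

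> If $q$ is balanced with base $\pi$, the call returns $x$ with probability $p_x$. Given $x$, the new $q$ is balanced with base $\pi p_x$.

Put $I_j=\lfloor2^j\pi\rfloor-\sum_x\lfloor2^j\pi p_x\rfloor\ge0$ and $\ell_j=\sum_xd_j(\pi p_x)$. Then
$$2I_{j-1}+d_j(\pi)=\ell_j+I_j.$$
We claim that, for each $c$ with $0\le c<\ell_j+I_j$, an iteration begins with this $c$ and with $q=2^j\pi$ with probability $1/(2^j\pi)$. No other value of $c$ occurs with this $q$.

The claim is vacuous when $2^j\pi<1$. Assume it for $j-1$. The iteration at that level returns on the first $\ell_{j-1}$ values of $c$, and shifts the others to $0,\dots,I_{j-1}-1$. The flip then gives each of $0,\dots,2I_{j-1}-1$ probability $1/(2^j\pi)$. If $d_j(\pi)=1$, the call may also start at level $j$, with that same probability and with $c=2I_{j-1}$. This proves the claim.

Thus $x$ is returned at level $j$ with probability
$$\frac{d_j(\pi p_x)}{2^j\pi}=p_x\cdot\frac{d_j(\pi p_x)}{2^j\pi p_x}.$$
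Summing over $j$ gives $p_x$, which proves both the invariant and termination.

Finally, suppose the first $t$ outcomes have joint probability $R$. Then $q=2^{T_t}R$, and given these outcomes $q$ is balanced with base $R$. They are therefore produced with exactly $j$ flips with probability $d_j(R)2^{-j}$. This is Knuth and Yao's condition. ∎

For a fair die with faces $0,\dots,n-1$, the inner loop collapses. Keeping $v=\lfloor q\rfloor\bmod2n$ at the head of the loop gives the following.

```
function Roll(n)
    v ← ⌊q⌋ mod 2n;  c ← v − 1
    loop
        if v ≥ n then
            if c < n then q ← q/n; return c
            v ← v − n;  c ← c − n
        q ← 2q;  v ← 2v + (⌊q⌋ mod 2);  c ← 2c + flip()
```

When $q=1$ and $n\ge2$, this is the FDR.

We record two facts for later use. Each flip doubles $q$, so a call returning $x$ uses
$$\lg(1/p_x)+\lg q_{\rm after}-\lg q_{\rm before}\tag{1}$$
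flips. Also, a balanced $q$ satisfies
$$q\ge1,\qquad\Pr[q\ge y]\le2/y,\qquad\mathbb E\lg q\le2.\tag{2}$$
Indeed, its values $q_0<q_1<\cdots$ are at least 1, at least double at each step, and have probabilities $1/q_i$. This gives the tail bound, and shows that the index $i$ has mean at most 1. Since $\mathbb E\lg q$ is the entropy of that index, comparison with the law $2^{-i-1}$ bounds it by $\mathbb E(i+1)\le2$.

Now fix $P\ge2$, and end each call with one more step:

> If $q<2^P$, round $q$ down to $P$ significant bits. Otherwise *reset* $q$ to 1.

Arithmetic inside the call remains exact.

**Theorem 2.** *With this step, each outcome still has exactly the requested distribution given the earlier outcomes, and*
$$\mathbb ET_t\le H(X_1,\dots,X_t)+2+t\,(2P+5)2^{-P}.$$
*There are at most $P2^{P-1}$ states between calls. If $P=O(w)$, a fair die with $n<2^w$ faces takes $O(1)$ expected word operations.*

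*Proof.* We show that $q$ stays balanced given the outcomes and the record of resets. Suppose it has base $\pi$ before the new step, and let $\pi'$ be $\pi$ rounded down to $P$ significant bits. Then $d_j(\pi')=d_j(\pi)$ when $2^j\pi<2^P$, and $d_j(\pi')=0$ otherwise. Given that there is no reset, the rounded $q$ is therefore balanced with base $\pi'$. After a reset it is balanced with base 1. Exactness follows from the invariant.

By (1) and (2), it remains to bound the expected decrease of $\lg q$ in the new step. A reset has probability $\eta=1-\pi'/\pi\le2^{1-P}$. Rounding contributes
$$(1-\eta)\lg\frac1{1-\eta}\le\eta\lg e\le3\cdot2^{-P}.$$
Since $(\lg y)/y$ decreases for $y\ge4$, resetting contributes at most
$$\sum_{i\ge0}(P+i)2^{-P-i}=(2P+2)2^{-P}.$$

For the running time, the iterations with $q<n$ only shift registers, and can be performed together. Each later iteration doubles the final value of $q/n$. By (2), there are $O(1)$ of these on average. ∎

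*Remark.* With $P=53$, a trillion dice of arbitrary sizes cost on average at most $2.013$ bits more than their entropy, in total. Appendix A gives code for $P=32$.

*Remark.* Saad and Lee [13] also traverse an optimal tree by successive refinements, for a single variable given by its distribution function. Keeping one number as state recalls Duda's asymmetric numeral systems [7], and rounding a probability down recalls Pasco's arithmetic coder [12]. Here the reset is what keeps the output distribution exact.

## 2. Analysis of the cost in random bits for a given memory

A *sampler with $S$ states* has an initial state, and one DDG-tree for each state and each request it accepts. Each leaf carries an outcome and the next state. We require that, for every fixed sequence of requests, the outcomes be independent and have the requested distributions.

This model counts only the memory kept between calls, called persistent space in [6]. The trees may be infinite. The state may also determine future outcomes, as it does in batch generation.

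For a distribution $p$ that is requested at every call, the least possible waste is
$$W_p(S)=\inf\ \limsup_{t\to\infty}\frac{\mathbb ET_t}{t}-H(p),$$
where the infimum is over samplers with at most $S$ states.

We compare this with a problem that involves no flips. A *grid of size $S$* is a set $\Gamma\subset\mathbb R$ that contains 0, is invariant under integer translations, and has at most $S$ points in $[0,1)$. Write $\lceil y\rceil_\Gamma$ for its least point that is at least $y$. Put $\alpha_x=\lg(1/p_x)$. For independent $X_t$ of law $p$, define the *rounded walk*
$$g_0=0,\qquad g_t=\lceil g_{t-1}+\alpha_{X_t}\rceil_\Gamma.$$
Modulo 1 this is a finite Markov chain, so its mean rounding error
$$r(\Gamma)=\lim_{t\to\infty}\mathbb Eg_t/t-H(p)$$
exists and lies in $[0,1]$. Let $\rho_p(S)$ be the infimum of $r(\Gamma)$ over grids of size $S$.

**Theorem 3.** *For every finite distribution $p$ and all integers $S,P\ge1$, writing $\rho=\rho_p(S)$,*
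$$W_p(S)\ge\rho\qquad\text{and}\qquad W_p\bigl(S(P+1)\bigr)\le2\rho\lg\frac6\rho+2^{3-P}.$$
*The first term on the right is read as 0 when $\rho=0$.*

**Theorem 4.**

*(a) For a fair die with $n$ faces,*
$$\rho_p(S)=\min_{1\le j\le S}\frac{\lceil j\lg n\rceil}{j}-\lg n.$$

*(b) For each $k\ge2$ there is a constant $A$ such that, for Lebesgue-almost every $p$ on $k$ outcomes and all sufficiently large $S$,*
$$S^{-\frac{k+3}{k+1}}(\log S)^{-A}\le W_p(S)\le S^{-\frac{k+3}{k+1}}(\log S)^{A}.$$

For almost every loaded die, a waste of $\varepsilon$ thus takes
$$\frac{k+1}{k+3}\lg\frac1\varepsilon+O\Bigl(\log\log\frac1\varepsilon\Bigr)$$
bits of memory between calls. For a biased coin the constant is $3/5$. We first prove the two halves of Theorem 3, and then study the rounded walk.

### 2.1 Every sampler contains a grid

The rounded walk is defined in the same way for varying requests, with each step equal to the surprisal $\lg(1/p_x)$ of the outcome. It is the lowest walk on its grid: if $y_0=0$, $y_t\in\Gamma$ and $y_t\ge y_{t-1}+\alpha_{X_t}$, then $y_t\ge g_t$ by induction.

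The next lemma develops the cycle argument of [6]. A shortest-path potential lets us treat all cycles at once.

**Lemma 5.** *For every sampler with $S$ states there is a grid of size $S$ such that $T_t\ge g_t$ on every run, for all $t$ and all requests.*

*Proof.* A run using $b$ flips has probability $2^{-b}$, which cannot exceed the probability of its outcomes. Hence $b$ is at least their total surprisal.

For a reachable state $s$, let $\varphi(s)$ be the infimum of the number of flips minus the total surprisal, over all runs ending in $s$. Then $\varphi\ge0$, and $\varphi$ vanishes at the initial state. If a call leads from $s$ to $s'$ using $b$ flips and returning $x$, then
$$\varphi(s')\le\varphi(s)+b-\alpha_x.$$
Take $\Gamma=\bigcup_s(\mathbb Z-\varphi(s))$ and $y_t=T_t-\varphi(s_t)$, where $s_t$ is the state after $t$ calls. Then $y_0=0$, $y_t\in\Gamma$ and $y_t\ge y_{t-1}+\alpha_{X_t}$. Therefore $T_t\ge y_t\ge g_t$. ∎

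Taking expectations proves the first inequality of Theorem 3.

### 2.2 Every grid yields a sampler

Fix a grid $\Gamma$ of size $S$, and let $r=r(\Gamma)$. We keep $q$ balanced with base $2^{-g}$ for some $g\in\Gamma$, given all earlier outcomes of Draw. The value of $g$ modulo 1 can be read from $q$.

To serve a request, call Draw$(p)$ and output its outcome $x$. Then put
$$\lambda=2^{\,g+\alpha_x-\lceil g+\alpha_x\rceil_\Gamma}.$$
If $\lambda<1$, make a private call Draw$(\lambda,1-\lambda)$. On its first outcome, the base becomes $2^{-\lceil g+\alpha_x\rceil_\Gamma}$. On its second, reset $q$ to 1. By the invariant, the outputs are independent with law $p$.

**Frequency of resets.** By monotonicity and periodicity, $g_{t+s}\ge\lfloor g_t\rfloor+g'_s$, where $g'$ is the rounded walk driven by $X_{t+1},X_{t+2},\dots$. Hence $\mathbb Eg_t-1$ is superadditive, and
$$\mathbb Eg_t\le t(H(p)+r)+1.$$
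By Jensen's inequality, the probability of no reset in the first $t$ calls is
$$\mathbb E\,2^{-(g_t-\sum_{i\le t}\alpha_{X_i})}\ge2^{-1-rt}.$$
Resets form a renewal process whose mean spacing is the sum of these probabilities over $t\ge0$. Their long-run frequency is thus at most $2(1-2^{-r})\le2r$.

**Cost.** A private call with $\eta=1-\lambda$ has entropy at most $\eta\lg(e/\eta)$. With probability $\eta$ it causes a reset, which by (2) discards at most 2 bits of $\lg q$ on average. By (1), it therefore adds at most
$$\psi(\eta)=\eta\lg(4e/\eta)$$
to the expected cost. The function $\psi$ is concave and increasing on $[0,2]$, and the long-run mean of $\eta$ is the frequency of resets. The waste is thus at most $\psi(2r)\le2r\lg(6/r)$.

**Number of states.** Between requests, $-\lg q\in\Gamma$, so $q$ has at most $SP$ possible values below $2^P$. When $q\ge2^P$, we store only $\lg q$ modulo 1, which takes $S$ more states. At the next request we redraw $q$, with fresh flips, from the balanced law conditioned on $q\ge2^P$.

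This redrawing preserves the joint law of $q$ and the earlier outcomes, so the analysis above is unchanged. The conditional law has entropy at most 2, by the argument for (2), and so costs at most 4 flips on average. It is needed with probability at most $2^{1-P}$. This adds at most $2^{3-P}$ to the waste. Taking the infimum over $\Gamma$ completes the proof of Theorem 3. ∎

### 2.3 Fair dice and batch generation

*Proof of Theorem 4(a).* For a fair die the rounded walk is deterministic. Modulo 1 it eventually has some period $j\le S$. Over one period it advances by an integer that is at least $j\lg n$, which gives the lower bound. Conversely, on the grid $\frac1j\mathbb Z$ every step advances by $\lceil j\lg n\rceil/j$. ∎

A batch of $j$ dice is economical when $n^j$ lies just below a power of two, but storing it takes about $j\lg n$ bits. Theorem 3 obtains the same benefit from a grid of $j$ points, up to logarithmic factors, and shows that no sampler does substantially better.

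If $n$ is not a power of two, the upper convergents of $\lg n$ give $\rho_p(j)\le j^{-2}$ for infinitely many $j$. Hence $W_p(S)=O(S^{-2}\log^3S)$ for infinitely many $S$.

*Remark.* For $n=2^m+1$, part (a) gives $W_p(S)\ge1/S-\lg(1+2^{-m})$. A sampler with waste at most $\varepsilon$ on all fair dice therefore needs $1/\varepsilon$ states, in agreement with [6]. Theorem 2 serves all requests with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ states. The optimal memory of a general-purpose sampler is thus $\lg(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits.

### 2.4 Typical loaded dice

Let $m_t\in\mathbb Z^k$ count the occurrences of each outcome in $t$ draws, so that their total surprisal is $m_t\cdot\alpha$. Kolmogorov's inequality, applied to each coordinate, gives
$$\Pr\Bigl[\max_{t\le L}|m_t-tp|_\infty>2\sqrt L\Bigr]\le\frac14.\tag{3}$$
The counts therefore move in a long thin tube. Writing $s(v)=\sum_iv_i$, define
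$$B(L)=\bigl\{v\in\mathbb R^k:\ |s(v)|\le L,\ \ |v-s(v)p|_\infty\le\sqrt L\bigr\}.$$
This symmetric convex body has volume $\Theta(L^{(k+1)/2})$ and contains $O(L^{(k+1)/2})$ integer points.

Let $\|y\|$ be the distance from $y$ to the nearest integer. The following lemma is proved in Appendix B.

**Lemma 6.** *There is $a=a(k)$ such that, for almost every $p$ and all large $L$, every nonzero integer vector $v\in B(L)$ satisfies*
$$\|v\cdot\alpha\|\ge\delta(L):=L^{-(k+1)/2}(\log L)^{-a}.$$

*Proof of Theorem 4(b).* Fix such a $p$. Constants below may depend on it.

**Lower bound.** Let $\Gamma$ be a grid of size $S$. Take an even integer $L\sim CS^{2/(k+1)}$ with $C$ large, and put $D=\delta(16L)$.

Start the rounded walk at any $\gamma\in\Gamma$. Call a run of $L$ steps *good* if its total rounding error is less than $D$ and $|m_t-tp|_\infty\le2\sqrt L$ throughout. Let $V$ be the set of count vectors visited by good runs.

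For each $m\in V$, the interval $[\gamma+m\cdot\alpha,\ \gamma+m\cdot\alpha+D)$ contains a grid point. Two vectors of $V$ differ by a vector of $B(16L)$, so by Lemma 6 these intervals are disjoint modulo 1. Hence $|V|\le S$.

Each value of the multinomial vector $m_t$ has probability $O(t^{-(k-1)/2})$, and a given vector can occur at only one time $t$. Consequently
$$\Pr[\text{good}]\le\frac2L\sum_{L/2<t\le L}\Pr[m_t\in V]=O\bigl(SL^{-(k+1)/2}\bigr)\le\frac14$$
when $C$ is large enough.

By (3), the error over these $L$ steps is at least $D$ with probability at least $1/2$, whatever the starting point. Thus
$$r(\Gamma)\ge\frac{D}{2L}=\Omega\bigl(S^{-(k+3)/(k+1)}(\log S)^{-a}\bigr).$$

**Upper bound.** We first deduce density from separation. The lattice
$$\{(v,\ v\cdot\alpha-z):v\in\mathbb Z^k,\ z\in\mathbb Z\}$$
has covolume 1. By Lemma 6, it has no nonzero point in the body $K=B(L)\times[-\delta(L)/2,\delta(L)/2]$, whose volume is $\Theta((\log L)^{-a})$.

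All successive minima of $K$ are thus at least 1. By Minkowski's second theorem, their product is at most $2^{k+1}/\operatorname{vol}K$, so the largest is $O((\log L)^a)$. It follows that the lattice translates of $\Lambda K$ cover $\mathbb R^{k+1}$, for some integer $\Lambda=O((\log L)^a)$.

Put $M=\Lambda^2L$, so that $\Lambda B(L)\subseteq B(M)$. Applying the covering to the points $(0,y)$ shows that the numbers $v\cdot\alpha$, for integer $v\in B(M)$, leave no gap modulo 1 longer than $\Delta=O(L^{-(k+1)/2})$.

Now take
$$\Gamma=\mathbb Z+\{v\cdot\alpha:v\in B(16M)\cap\mathbb Z^k\},$$
a grid of size $O(M^{(k+1)/2})$. We describe a walk on it whose position is congruent to $v\cdot\alpha$, starting with $v=0$. On outcome $x$, increase $v_x$ by 1. This involves no error as long as $v$ remains in $B(16M)$. When $v$ leaves that tube, round the position up, by at most $\Delta$, to a point represented by a vector of $B(M)$.

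By (3), after each such rounding the next $M$ steps are free of error with probability at least $3/4$. The rounded walk lies below this one, so
$$r(\Gamma)=O(\Delta/M)=O(L^{-(k+3)/2}).$$
Choosing $L$ as large as the size of the grid allows gives
$$\rho_p(S)\le S^{-(k+3)/(k+1)}(\log S)^{O(1)}.$$
Theorem 3 transfers both bounds to $W_p(S)$. For the upper bound, take $P=\lceil2\lg S\rceil$ and a grid of size $\lfloor S/(P+1)\rfloor$. ∎

## 3. Attaining the exact optimum in nearly linear time

In this section, each request is a fair die with fewer than $2^w$ faces, or a coin whose bias is rational with denominator at most $2^w$. A distribution with integer weights of total at most $2^w$ can be drawn by descending a tree of such coins. This loses nothing, since the outcome determines the path.

### 3.1 Lazy evaluation of the state

**Theorem 7.** *For these requests, the first $t$ calls of the algorithm of Theorem 1 can be executed online in $O(t\log^2t)$ expected word operations.*

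We refine approximations only when a decision requires it, as Denise and Zimmermann [3] do for the recursive method. The difficulty here is that the requests can force near ties, so these cannot be dismissed as unlikely. We use the fact that integers of $m=O(t)$ words can be multiplied and divided in $O(m\log2m)$ word operations, by the fast Fourier transform [9, §4.3.3].

*Proof.* Let $q_i$ be the value of $q$ after $i$ calls. As in Theorem 2, a die needs $O(1)$ expected iterations once the initial shifts are grouped. So does a coin, by (1) and (2).

Fix a large constant $C$. If $q$ ever exceeds $2^{(C+1)w}$, we recompute it from the history and continue with schoolbook arithmetic. This event forces some $q_i>2^{Cw}$, so by (2) it has probability at most $2t\,2^{-Cw}$. Its cost is $O((tw+T_t)^3)$, and $T_t\le tw+\lg q_t$. By (2) and the Cauchy–Schwarz inequality, it contributes $O(1)$ to the expected time when $C$ is large.

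Otherwise, there is $h=O(w)$ with the following two properties, where the *length* of a fraction is the larger bit length of its numerator and denominator.

- Each ratio $q_{i+1}/q_i$ is a fraction of length at most $h$.
- Each integer part or shift count needed in call $i+1$ follows from an approximation of $q_i$ within $2^{-2h}$, and $O(1)$ exact comparisons of $q_i$ with fractions of length at most $h$.

Group the calls into aligned dyadic blocks. A block of $m$ calls, starting from $q_i$, is responsible for comparing $q_i$ with fractions of length at most $mh$. Blocks starting at time 0 do this directly, since $q_0=1$.

Every other block stores an interval of width less than $2^{-2mh}$ that contains $q_i$. Its parent, the enclosing block of $2m$ calls, starts from a value $q'$ with $q_i=Fq'$. Here $F$ is either 1 or the product of the previous $m$ ratios, so it has length at most $mh$. These products are formed by merging blocks as they finish. When a block begins, it obtains its interval by multiplying its parent's interval by $F$ and rounding outwards to multiples of $2^{-3mh}$.

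A comparison with a fraction outside the interval is answered at once. Distinct fractions of length at most $mh$ differ by at least $2^{-2mh}$, so *at most one* such value lies inside. The first time this value is met, the block divides it by $F$, asks its parent, and remembers the answer.

Each block therefore asks its parent at most one question, and each block with $m\ge2$ receives at most two. Its total cost is $O(m\log m)$. Blocks with $m=1$ cost $O(1)$ per iteration. Summing over the $O(t/m)$ blocks of each dyadic size $m\le2t$ proves the theorem. ∎

This algorithm stores $O(t)$ words between calls on average. Unlike in Theorem 2, such growth is unavoidable.

**Proposition 8.** *Let $w\ge2\lg t$. A sampler that meets the Knuth–Yao optimum on every sequence of $2t$ such requests needs $\Omega(tw)$ bits of memory between calls in the worst case, as $t\to\infty$.*

*Proof.* Suppose it has $S$ states. By adding a counter, we may let it continue without memory after $2t$ calls. Lemma 5 then gives a grid of size $(2t+1)S$.

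Request dice whose sizes $n_1,\dots,n_t$ are odd primes below $2^w$, and then coins of biases $n_i/2^w$. A sequence of outcomes in which all the coins succeed has probability $2^{-tw}$. An optimal sampler produces it with exactly $tw$ flips.

By Lemma 5, the rounded walk makes no error on this sequence. In particular, the grid contains $\lg(n_1\cdots n_t)$. Distinct odd integers have distinct logarithms modulo 1. Hence $(2t+1)S\ge(\Pi/t)^t$, where $\Pi=\Omega(2^w/w)$ is the number of odd primes below $2^w$. ∎

### 3.2 Application to random permutations

The Fisher–Yates shuffle maps rolls of dice with $2,3,\dots,n$ faces bijectively to permutations. We can now give it the bit cost of a single die with $n!$ faces, without the restriction on $n$ imposed by the word size in [11].

**Corollary 9.** *Let $w=\Theta(\log n)$. After a deterministic precomputation of $O(n\log^2n)$ operations, each uniform permutation of $n$ elements takes $O(n)$ expected operations and exactly the optimal expected number of flips. With no precomputation, $O(n)$ expected operations and $\lg n!+2+1/n$ expected flips suffice.*

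*Proof.* In this application, $q$ is always a power of two divided by some $i!$. Outside the exceptional event in the proof of Theorem 7, the algorithm needs only the leading $O(w)$ binary digits of each $1/i!$. These do not depend on the outcomes. They can be tabulated once, by applying the block structure to the numbers $1/i!$ scaled into $[1,2)$.

The second statement is Theorem 2 with $P=\lceil3\lg n\rceil+O(1)$. ∎

## 4. Conclusion

To avoid wasting random bits, a sampler needs to remember the probability of its past outcomes, multiplied by two for each flip it has used. Keeping this number exactly gives the Knuth–Yao optimum. Rounding it gives exact samplers with little memory, and for a fixed distribution no other use of that memory is better by more than logarithmic factors.

**Prospective future work.** We have not removed the logarithmic factors in Theorem 3. Theorem 4(b) concerns almost every distribution, and does not certify any particular one. For a fair die, whether the waste is $S^{-2+o(1)}$ for all large $S$ depends on rational approximation properties of $\lg n$ that are not known. It would also be interesting to find the corresponding trade-off when the memory used during a call is counted.

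## A. Implementation of the rounded algorithm

The following C code transcribes Roll with $P=32$, for $1\le n<2^{32}$. For clarity it reads one flip at a time. It is an illustration and has not been benchmarked.

```c
#include <stdint.h>
int flip(void);

static uint64_t m = 1ULL << 31;   /* q = m / 2^s, 2^31 <= m < 2^32 */
static int s = 31;

uint32_t roll(uint32_t n)
{
  uint64_t v = (m >> s) % (2ULL * n), c = v - 1;
  for (;;) {
    if (v >= n) {
      if (c < n) break;
      v -= n;  c -= n;
    }
    if (s > -64) s--;             /* at -64 a reset is certain */
    v = 2 * v + (s >= 0 ? (m >> s) & 1 : 0);
    c = 2 * c + flip();
  }
  m = (m << 32) / n;  s += 32;    /* q <- q/n, rounded down */
  while (m >> 32) { m >>= 1;  s--; }
  if (s < 0) { m = 1ULL << 31;  s = 31; }   /* reset */
  return (uint32_t)c;
}
```

## B. Separation of surprisals modulo one

*Proof of Lemma 6.* It is enough to treat $L$ equal to a power of two, since the resulting loss of a constant factor is absorbed by increasing $a$. We may also restrict $p$ to a compact set $\{\min_ip_i\ge\kappa\}$, and let constants depend on $k$ and $\kappa$.

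Write $\delta=\delta(L)$, and let $E_L$ be the set of $p$ for which the conclusion fails. By the Borel–Cantelli lemma, it suffices to show that $E_L$ has measure $O((\log L)^{-2})$.

Use $p_1,\dots,p_{k-1}$ as coordinates, and put $f_v(p)=v\cdot\alpha=-\sum_iv_i\lg p_i$. With $u=v-s(v)p$,
$$\partial_jf_v=\frac1{\ln2}\Bigl(\frac{v_k}{p_k}-\frac{v_j}{p_j}\Bigr)=\frac1{\ln2}\Bigl(\frac{u_k}{p_k}-\frac{u_j}{p_j}\Bigr).$$
The numbers $u_i/p_i$ have mean zero under $p$. Therefore
$$|\nabla f_v(p)|_\infty=\Theta\bigl(|v-s(v)p|_\infty\bigr).\tag{4}$$
In particular, the gradient is $O(\sqrt L)$ when $v\in B(L)$.

**The case $k=2$.** We use the following case of Bernik, Kleinbock and Margulis [1, Theorem 1.4].

> Let $\alpha$ be a smooth plane curve on a neighborhood of a compact interval, with $\alpha'$ and $\alpha''$ linearly independent everywhere. There are $C,c>0$ such that the following holds whenever $0<\delta\le1$, $G>0$, $N\ge1$ and $\delta GN\le1$. The points of the interval at which some nonzero $v\in\mathbb Z^2$ satisfies
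> $$\|v\cdot\alpha\|<\delta,\qquad|v\cdot\alpha'|<G,\qquad|v|_\infty<N$$
> form a set of measure at most $C\max(\delta,\delta GN)^c$.

Our curve $(-\lg p_1,-\lg(1-p_1))$ satisfies the hypothesis: the coordinates of its first derivative have opposite signs, and those of its second derivative are both positive. Taking $G=\Theta(\sqrt L)$ and $N=\Theta(L)$ bounds the measure of $E_L$ by $O((\log L)^{-ac})$. The exponent $c$ is absolute, and $a=2/c$ suffices.

**The case $k\ge3$.** Fix an integer $s$ with $|s|\le L$, and a power of two $G$ with $L^{-2}\le G=O(\sqrt L)$. Consider the pairs $(v,p)$ with
$$v\ne0,\qquad s(v)=s,\qquad G\le|\nabla f_v(p)|_\infty<2G.$$
Put $N=|s|+G$. By (4), there are $O(N^{k-1})$ possible vectors $v$. Each of them confines $p$ to a cube of side $\sigma=O(G/N)$.

Fix $v$, a coordinate $j$, and a line through the cube parallel to the $j$-th axis. On this line, $\partial_jf_v$ is a rational function of degree at most 2. The set where $G\le|\partial_jf_v|<2G$ thus consists of $O(1)$ intervals. On each of them $f_v$ is monotone, has slope at least $G$ in absolute value, and varies by at most $2G\sigma$. The points with $\|f_v\|<\delta$ therefore have total length $O(\delta(\sigma+1/G))$.

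Integrating over the lines, and summing over $j$ and $v$, gives measure
$$O\bigl(N^{k-1}\sigma^{k-2}\,\delta\,(\sigma+1/G)\bigr)=O\bigl(\delta\,(G^{k-1}+NG^{k-3})\bigr)=O\bigl(\delta L^{(k-1)/2}\bigr).$$
The last step uses $k\ge3$. There are $O(L\log L)$ choices of $(s,G)$, for a total of $O((\log L)^{1-a})$.

There remain the pairs whose gradient is smaller than $L^{-2}$. For large $L$, (4) forces $s\ne0$. For each $s$ there are $O(|s|^{k-1})$ possible vectors, each confining $p$ to a cube of side $O(L^{-2}/|s|)$. Summed over $s$, these cubes have measure $O(1/L)$. Taking $a=3$ completes the proof. ∎
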